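# The Hölder threshold for large-width functional limits of deep Gaussian neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fully-connected neural networks of width $n$ whose weights and biases are independent centered Gaussians with positive variances. For a continuous activation of polynomial growth, each layer has a Gaussian process as its finite-dimensional limit. We determine exactly which Hölder exponents of this process force convergence in function space. In every input dimension we show that: i) if the limit at one layer $l$ has $\gamma$-Hölder paths on one ball, with $\gamma>1/2$ for $l=2$ or $\gamma\ge 1/l$ for $l\ge3$, then every layer converges weakly in the space of continuous functions; ii) for every sequence $r_n=o(\sqrt n)$ there is a bounded real-analytic activation whose limits are locally $1/2$-Hölder at layer $2$ and locally $\gamma$-Hölder for all $\gamma<1/l$ at each layer $l\geq 3$, while the maximum of a unit of any layer $l\ge2$ over any ball exceeds $r_n$ with probability tending to one.

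## 1 Introduction

Wide neural networks with random parameters have been compared with Gaussian processes since Neal (1996), whose analysis of one hidden layer was carried over to deep networks by Lee et al. (2018) and Matthews et al. (2018). The model is

$$
f_i^{(1)}(x,n)=\sum_{j=1}^I\omega^{(1)}_{i,j}x_j+b_i^{(1)},\qquad 
f_i^{(l)}(x,n)=\frac1{\sqrt n}\sum_{j=1}^n\omega^{(l)}_{i,j}\,\phi\big(f_j^{(l-1)}(x,n)\big)+b_i^{(l)},\quad l\ge2, \tag{1}
$$

with input $x\in\mathbb R^I$, activation $\phi$, and Gaussian weights and biases. Bracale, Favaro, Fortini and Peluchetti (2021) treated (1) as a random function of $x$ and proved three statements: i) if $\phi$ is continuous with a polynomial envelope, the finite-dimensional distributions of layer $l$ converge to those of a Gaussian process $f^{(l)}$; ii) if $\phi$ is Lipschitz, $f^{(l)}$ is locally $\gamma$-Hölder for every $\gamma<1$; iii) if $\phi$ is Lipschitz, the convergence holds in the space of continuous functions. It is iii) that allows one to compute, from the Gaussian process, the limiting law of the maximum of a network.

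The gap between the hypotheses of i) and iii) persists in later work. Hanin (2023) obtains a functional limit for general weights when $\phi$ has a polynomially bounded weak derivative. Favaro et al. (2023) and Balasubramanian et al. (2024) give rates in the uniform norm, for smooth and for Lipschitz activations respectively. For convolutional networks, Bassetti and De Palma (2026) assume continuity and polynomial growth for the finite-dimensional limit, and a local Lipschitz condition with polynomial constants for the functional one. A separate literature describes the regularity of the limit itself (Di Lillo et al., 2025; Holzmüller and Schölpple, 2025). This leads to two questions. Does iii) hold under the hypothesis of i)? If not, how much of the Hölder regularity in ii) is needed to recover it?

We answer both questions. Say that $\gamma\in(0,1]$ is *sufficient at layer $l$* if layer $l$ converges in function space for every continuous, polynomially bounded activation for which $f^{(l)}$ is locally $\gamma$-Hölder. For positive weight and bias variances, we prove that

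$$
\gamma\text{ is sufficient at layer } l\quad\Longleftrightarrow\quad
\begin{cases}\gamma>1/2,& l=2,\\ \gamma\ge 1/l,& l\ge3.\end{cases}\tag{2}
$$

One activation rules out all the remaining exponents, at all layers and in all input dimensions. It can be taken bounded and real-analytic, or uniformly close to any given Lipschitz activation. Its networks have Hölder continuous Gaussian limits, yet their maxima over any ball diverge faster than any prescribed sequence $o(\sqrt n)$.

The closest earlier results concern sums of independent processes. Failure of the central limit theorem for continuous processes goes back to Strassen and Dudley (1969). Hahn (1977) characterized the bounds on second moments of increments that by themselves imply the central limit theorem in $C[0,1]$; see also Hahn and Klass (1977). The critical exponent there is $1/2$, and for $l=2$, $I=1$ the sufficiency of $\gamma>1/2$ is just Kolmogorov's criterion. Those results do not give independence of the dimension, counterexamples of the form (1), or the dependence on depth.

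The dependence on depth also differs from what the usual rough activations suggest. For a jump discontinuity, the exponent $1/2$ at layer $2$ becomes $2^{1-l}$ at layer $l$ (Di Lillo et al., 2025; Holzmüller and Schölpple, 2025). By (2), convergence can fail for limits that are much smoother than this.

Section 2 fixes the notation, and Section 3 lists the tools and the steps of the argument. The results are proved in Section 4 and discussed in Section 5. Two technical computations are given in the supplementary material (SM).

## 2 Setting

Fix $I\ge1$ and $\sigma_\omega,\sigma_b>0$. In (1) the weights are $N(0,\sigma_\omega^2)$, the biases are $N(0,\sigma_b^2)$, all are independent, and units are defined for every $i\ge1$. Balls are closed and have positive radius. The spaces $C(\mathbb R^I;\mathbb R)$ and $C(\mathbb R^I;\mathbb R^\infty)$ carry the topology of uniform convergence on compact sets, and the second is the countable product of copies of the first. The letters $C,c$ denote positive constants that may change from line to line.

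**Definition 1.** An activation $\phi$ is *admissible* if it is continuous and $|\phi(s)|\le D(1+|s|)^D$ for some $D>0$ and all $s\in\mathbb R$.

Write $\mathbf F^{(l)}(n)=(f_i^{(l)}(\cdot,n))_{i\ge1}$. The *features* are

$$
z^{(0)}(x,n)=x,\qquad z^{(l)}(x,n)=n^{-1/2}\big(\phi(f_j^{(l)}(x,n))\big)_{j\le n},
$$

so that $f_i^{(l)}(x,n)=\langle\omega_i^{(l)},z^{(l-1)}(x,n)\rangle+b_i^{(l)}$.

**Definition 2.** The *limit at layer $l$* is the centered Gaussian process $f^{(l)}$ with covariance $\Sigma^{(l)}$, where

$$
\Sigma^{(1)}(x,y)=\sigma_b^2+\sigma_\omega^2\langle x,y\rangle,\qquad 
\Sigma^{(l+1)}(x,y)=\sigma_b^2+\sigma_\omega^2\,\mathbb E\big[\phi(f^{(l)}(x))\phi(f^{(l)}(y))\big].
$$

We call $f^{(l)}$ $\gamma$-Hölder on a set if it has a version whose paths are almost surely $\gamma$-Hölder there.

The kernels are continuous by dominated convergence. Put $d_l(x,y)^2=\mathbb E|f^{(l)}(x)-f^{(l)}(y)|^2$, so that $d_1(x,y)=\sigma_\omega\|x-y\|$. In law, $f^{(j)}$ is the sum of a Gaussian process and an independent $N(0,\sigma_b^2)$ constant, which cancels in increments. Hence, if $d_j=d_j(x,y)>0$, we can write $f^{(j)}(x)=U$ and $f^{(j)}(y)=U+d_jZ$, where

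$$
Z\sim N(0,1),\qquad U\mid Z\sim N(\varrho Z,\varsigma^2),\qquad \varsigma^2\ge\sigma_b^2,\qquad \varrho^2+\varsigma^2=\Sigma^{(j)}(x,x). \tag{3}
$$

In this notation,

$$
d_{j+1}^2=\sigma_\omega^2\,\mathbb E|\phi(U+d_jZ)-\phi(U)|^2. \tag{4}
$$

By induction, a non-constant admissible $\phi$ has $d_j(x,y)>0$ for all $j$ and all $x\ne y$.

For $g\in L^2(\mathbb R)$ let $\mu(g,h)=\sup_{|t|\le h}\|g(\cdot+t)-g\|_2$. This function of $h$ is nondecreasing and subadditive. Therefore, for $h,w,\lambda>0$,

$$
\mu(g,\lambda h)\le(1+\lambda)\mu(g,h),\qquad \mu(g,h)\ge\tfrac12\mu(g,w)\min\{1,h/w\}. \tag{5}
$$

Finally, $\operatorname{osc}(g,J)=\sup_Jg-\inf_Jg$, and $\mathcal N(T,\varepsilon)$ is the least number of balls of radius $\varepsilon$, centered in $T$, that cover $T$.

## 3 Plan sketch

We use the following known results.

**Proposition 1** (finite-dimensional limit; Bracale et al., 2021, Lemmas 1 and 4). *If $\phi$ is admissible, the finite-dimensional distributions of $\mathbf F^{(l)}(n)$ converge to those of a sequence $\mathbf F^{(l)}$ of independent copies of $f^{(l)}$.*

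**Proposition 2** (uniform tightness; Kallenberg, 2002, Chapter 16). *A sequence $(X_n)$ of continuous real processes on $\mathbb R^I$ is uniformly tight in $C(\mathbb R^I;\mathbb R)$ if its finite-dimensional distributions converge and, for every ball $B$ and $\varepsilon>0$,*

$$
\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P\Big(\sup_{x,y\in B,\ \|x-y\|\le\delta}|X_n(x)-X_n(y)|>\varepsilon\Big)=0 .
$$

**Proposition 3** (Gaussian estimates; Dudley, 1973; Ledoux and Talagrand, 1991, Chapters 3 and 11). *Let $(X_t)_{t\in T}$ be a separable centered Gaussian process, and equip $T$ with $d(s,t)=\|X_s-X_t\|_{L^2}$.*

*i) (Dudley) $\mathbb E\sup_{d(s,t)\le\delta}|X_s-X_t|\le C\int_0^\delta\sqrt{\log\mathcal N(T,\varepsilon)}\,d\varepsilon$, with $C$ universal.*

*ii) (Sudakov) If $T$ has $N\ge2$ elements, then $\mathbb E\max_tX_t\ge c\sqrt{\log N}\min_{s\ne t}d(s,t)$, with $c$ universal.*

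*iii) (Fernique) If $S=\sup_t|X_t|$ is almost surely finite, then $\|S\|_{L^p}\le C_p\,\mathbb ES<\infty$ for all $p\ge1$, with $C_p$ depending only on $p$.*

*iv) (Modulus of continuity) If $T=\mathbb R^I$, $0<\gamma<1$, and $d(x,y)\le Ch^\gamma(\log\frac1h)^{-1/2}$ whenever $h=\|x-y\|$ is small, then $X$ has a locally $\gamma$-Hölder version.*

The proof of (2) has four steps.

**Step A)** We deduce from Hölder regularity of the limit that, for some $C_0,\kappa>0$,

$$
\int_{-R}^R\operatorname{osc}\big(\phi,[s-h,s+h]\big)^2\,ds\le e^{C_0R^2}h^\kappa,\qquad R\ge1,\ 0<h\le1. \tag{O}
$$

The left side is an averaged modulus in the sense of Sendov and Popov (1988). It plays the role that brackets play in Ossiander (1987).

**Step B)** We show that (O) gives uniform tightness at every layer. Like Hanin (2023), we follow the image of the input set through the network. Under (O) the layers need not be Hölder maps, so what we propagate is a polynomial bound on covering numbers.

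**Step C)** We build an activation from narrow spikes and bound the increments of its limits. The exponent $1/l$ can be anticipated from a single spike of height $1$ and width $w$. It multiplies $d_j$ by about $w^{-1/2}$ as long as $d_j\le w$, and so turns $d_1=w^{l/2}$ into $d_l\approx w^{1/2}$.

**Step D)** We find an input at which many hidden units sit on spikes whose signs match their outgoing weights. The units are treated one at a time, along nested intervals as in Baire's theorem.

## 4 Large-width functional limits and their failure

### 4.1 Convergence on $C(\mathbb R^I;\mathbb R^\infty)$ for the exponents in (2)

In Lemmas 1–3, $\phi$ is admissible and non-constant, and a ball $B$ and a layer $l\ge2$ are fixed. For $R\ge1$ let $g_R=\phi\chi_R$, where $\chi_R$ equals $1$ on $[-R-1,R+1]$, vanishes outside $[-R-2,R+2]$, and is linear in between.

**Lemma 1** (growth of increments). *There are $c,C_1,h_0>0$ such that, for $x,y\in B$ with $0<\|x-y\|\le h_0$, for $1\le j<l$ and for $R\ge1$,*

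$$
d_{j+1}(x,y)\ge c\,d_j(x,y),\qquad d_{j+1}(x,y)\ge e^{-C_1R^2}\mu\big(g_R,d_j(x,y)\big).
$$

*Proof.* Write $d=d_j(x,y)$. By uniform continuity of the kernels on $B\times B$, we can make $d$ as small as we wish by choosing $h_0$. In particular, assume $d\le1$. By (3), the density of $(U,Z)$ is at least $e^{-CR^2}$ on $[-R-3,R+3]\times[-1,1]$. Thus (4) gives

$$
d_{j+1}^2\ge e^{-CR^2}\mathcal J_R(d),\qquad \mathcal J_R(d)=\frac1d\int_{-d}^d\int_{-R-3}^{R+3}|\phi(s+t)-\phi(s)|^2\,ds\,dt. \tag{6}
$$

As $\phi$ is not constant, there is a smooth $u$, supported in some $[-R_0,R_0]$ with $R_0\ge1$, such that $\int\phi u'\ne0$. Then

$$
\int(\phi(s+t)-\phi(s))u(s)\,ds=-t\int\phi u'+O(t^2).
$$

By Cauchy–Schwarz, $\mathcal J_{R_0}(d)\ge cd^2$ for small $d$. This proves the first claim.

For $|t|\le1$,

$$
|g_R(s+t)-g_R(s)|\le \mathbf 1_{\{|s|\le R+3\}}\big(|\phi(s+t)-\phi(s)|+|t||\phi(s)|\big).
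$$

Together with inequality (B.1) of SM B, this gives $\mu(g_R,d)^2\le8\mathcal J_R(d)+CR^{2D+1}d^2$. By (6) and the first claim, both terms are at most $e^{CR^2}d_{j+1}^2$. ∎

For integers $k\ge0$ define

$$
a_k=\tfrac12\,2^{k/2}\sup_{R\ge1}e^{-C_1R^2}\mu(g_R,2^{-k}),\qquad \lambda_k=2^{k/2}a_k .
$$

These numbers are finite because $\|g_R\|_2$ grows at most polynomially in $R$. For $x,y,j$ as in Lemma 1, inequality (5) yields

$$
d_{j+1}(x,y)\ge\lambda_k\min\{2^{-k},d_j(x,y)\}\qquad\text{for every }k\ge0. \tag{7}
$$

The next lemma is needed to reach the endpoint $\gamma=1/l$.

**Lemma 2** (logarithmic gain). *Let $0<\gamma<1$, and let $f^{(l)}$ be $\gamma$-Hölder on $B$. For every small $h>0$ there are $x,y\in B$ with*

$$
d_1(x,y)=h,\qquad d_l(x,y)\le Ch^\gamma(\log\tfrac1h)^{-1/2}.
$$

*Proof.* Shrink $B$ so that its diameter is at most $\min\{h_0,1\}$. By SM A, there is $p>0$ such that the second derivatives of $\Sigma^{(l)}$ are bounded by $C\|x-y\|^{-p}$ for distinct $x,y\in B$. Choose $\beta\in(0,1)$ with $2-\beta p>2\gamma$.

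On a diameter of $B$, place $N\ge ch^{-\beta}$ segments $[x_i,y_i]$ of length $h/\sigma_\omega$, at mutual distances at least $h^\beta$. Let $X_i=f^{(l)}(y_i)-f^{(l)}(x_i)$. Integrating the mixed derivative of $\Sigma^{(l)}$ over two segments gives

$$
|\mathbb EX_iX_{i'}|\le Ch^{2-\beta p},\qquad i\ne i'.
$$

By Proposition 3 iii), applied to the Hölder quotients, the Hölder seminorm of $f^{(l)}$ on $B$ is integrable. Hence $\mathbb E\max_iX_i\le Ch^\gamma$. By Proposition 3 ii), some $i\ne i'$ satisfy $\mathbb E(X_i-X_{i'})^2\le Ch^{2\gamma}/\log\frac1h$. For this pair,

$$
\mathbb EX_i^2\le\mathbb E(X_i-X_{i'})^2+2|\mathbb EX_iX_{i'}|\le Ch^{2\gamma}/\log\tfrac1h .\qquad∎
$$

**Lemma 3** (oscillation of the activation). *Let $f^{(l)}$ be $\gamma$-Hölder on $B$, where either $l=2$ and $\gamma>1/2$, or $l\ge3$ and $\gamma\ge1/l$. Then $\sum_ka_k<\infty$, and (O) holds with $\kappa=1$.*

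*Proof.* Let $l=2$. We may assume $\gamma<1$. Lemma 2 with $h=2^{-k}$ and (7) give $a_k\le C2^{-(\gamma-1/2)k}$ for large $k$, which is summable.

Let $l\ge3$. We may assume $\gamma=1/l$. Call $k\ge1$ *active* if $a_k\ge k^{-2}$. It suffices to sum over active indices. Suppose that $k$ is large, that $k\le k'\le3k/2$, and that both are active. Then $\lambda_k,\lambda_{k'}\ge1$ and

$$
\lambda_{k'}2^{-k'}\ge (k')^{-2}2^{-3k/4}\ge2^{-k}.
$$

Take the points given by Lemma 2 for

$$
h=2^{-k}\lambda_{k'}^{-1}\lambda_k^{-(l-3)}\le2^{-k}.
$$

One application of (7) at scale $k'$ gives $d_2\ge2^{-k}\lambda_k^{3-l}$. Repeated application at scale $k$ then gives $d_j\ge2^{-k}\lambda_k^{j+1-l}$ for $2\le j\le l$. Consequently $(2^{-k}\lambda_k)^l\le d_l^{\,l}\le Ck^{-l/2}h$, which rearranges to

$$
a_k^{2l-3}\,a_{k'}\le Ck^{-l/2}\,2^{-(k'-k)/2}. \tag{8}
$$

Taking $k'=k$ shows that $a_k\le Ck^{-l/(4l-4)}\le Ck^{-1/4}$ for large active $k$. Since the left side of (8) is at least $ck^{-(4l-4)}$, we also get $k'-k\le C\log k$. For large $K$, the interval $[K,3K/2]$ therefore contains at most $C\log K$ active indices, and they contribute at most $CK^{-1/4}\log K$. Summing over the powers $K$ of $3/2$ proves that $\sum_k a_k<\infty$.

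In both cases, $\sum_k2^{k/2}\mu(g_R,2^{-k})\le Ce^{C_1R^2}$ for every $R\ge1$. Since $g_R=\phi$ on $[-R-1,R+1]$, inequality (B.2) of SM B gives (O). ∎

This completes **Step A**. For $A\ge2$, call a nonempty compact set $T\subset\mathbb R^N$ *$A$-thin* if $\|t\|\le A$ on $T$ and $\mathcal N(T,\varepsilon)\le(A/\varepsilon)^A$ for $0<\varepsilon\le1$. If $T$ is $A$-thin and $\omega$ has independent $N(0,\sigma_\omega^2)$ entries, Proposition 3 i) gives

$$
\mathbb E\sup_{t,t'\in T,\ \|t-t'\|\le\delta}|\langle\omega,t-t'\rangle|\le C_A\delta^{3/4},\qquad\delta>0, \tag{9}
$$

with $C_A$ independent of $N$. Let $(\omega_j,b_j)_{j\le n}$ be independent weight vectors and biases, and set

$$
P_j(t)=\langle\omega_j,t\rangle+b_j,\qquad \Phi(t)=n^{-1/2}\big(\phi(P_j(t))\big)_{j\le n}.
$$

**Lemma 4** (one random layer). *Let $\phi$ be admissible and satisfy (O). For each $A\ge2$ and $\eta\in(0,1)$ there is $A'$ with the following property. For all $n,N$ and every $A$-thin $T\subset\mathbb R^N$, with probability at least $1-\eta$ the set $\Phi(T)$ is $A'$-thin and*

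$$
\|\Phi(t)-\Phi(t')\|\le A'\big(\|t-t'\|^{1/A'}+n^{-1/4}\big),\qquad t,t'\in T. \tag{10}
$$

*Proof.* No constant below depends on $n$, $N$ or $T$. Let $G_j=\sup_T|\phi\circ P_j|$. By (9), Proposition 3 iii) and admissibility, $\mathbb EG_j^4\le C$. So there is $H$ such that, with probability at least $1-\eta/2$,

$$
n^{-1}\sum_jG_j^4\le H^4. \tag{11}
$$

On this event $\|\Phi\|\le H$ on $T$.

Fix $t_0\in T$ and let $Q=\{t\in T:\|t-t_0\|\le2\delta\}$. By (9), $P_j$ stays within $\delta^{1/2}$ of $P_j(t_0)$ on $Q$, except with probability $C\delta^{1/4}$. The variance of $P_j(t_0)$ lies in $[\sigma_b^2,\sigma_b^2+\sigma_\omega^2A^2]$. Markov's inequality and (O) therefore give

$$
\mathbb P\big(\operatorname{osc}(\phi\circ P_j,Q)>\varepsilon\big)\le C\delta^{1/4}+2e^{-cR^2}+C\varepsilon^{-2}e^{C_0R^2}\delta^{\kappa/2}.
$$

For small $\delta$ take $R^2=\kappa\log(1/\delta)/(4C_0)$. For $\varepsilon\le1$, the right side is then at most $C\varepsilon^{-2}\delta^{c_1}$ for some $c_1>0$. Set

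$$
\varepsilon_k=2^{-k},\qquad \beta=13/c_1,\qquad \delta_k=\varepsilon_k^\beta .
$$

With $(\varepsilon,\delta)=(\varepsilon_k,\delta_k)$, the probability is at most $\varepsilon_k^{10}/e$ for all $k\ge k_0$, for a suitable $k_0$.

For each $k\ge k_0$ take a $\delta_k$-net of $T$ with at most $(A/\delta_k)^A$ points, and call the corresponding sets $Q$ the *cells of level $k$*. Any two points of $T$ at distance at most $\delta_k$ share such a cell. Call $j$ *bad* for a cell $Q$ of level $k$ if $\operatorname{osc}(\phi\circ P_j,Q)>\varepsilon_k$.

Fix an integer $M$ with $6M\ge\beta A+1$, and let $\nu=\lceil M+n\varepsilon_k^4\rceil$. By independence, a given cell has at least $\nu$ bad indices with probability at most

$$
\binom n\nu\Big(\frac{\varepsilon_k^{10}}e\Big)^\nu\le\Big(\frac{n\varepsilon_k^{10}}\nu\Big)^\nu\le\varepsilon_k^{6M}.
$$

The sum over all cells and levels is at most $A^A\sum_{k\ge k_0}\varepsilon_k$, which is below $\eta/2$ after enlarging $k_0$. Hence, with probability at least $1-\eta$, (11) holds and every cell of every level $k\geq k_0$ has fewer than $M+n\varepsilon_k^4$ bad indices. We work on this event.

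If $t,t'$ share a cell of level $k$, then Cauchy–Schwarz and (11) give

$$
\|\Phi(t)-\Phi(t')\|^2\le\varepsilon_k^2+\frac4n\sum_{j\text{ bad}}G_j^2\le\varepsilon_k^2+4H^2\Big(\frac Mn+\varepsilon_k^4\Big)^{1/2}\le C\big(\varepsilon_k+n^{-1/4}\big)^2. \tag{12}
$$

For $0<\|t-t'\|\le\delta_{k_0}$, use (12) with the largest $k$ such that $\|t-t'\|\le\delta_k$. For larger distances use $\|\Phi\|\le H$. This proves (10) for all large $A'$.

It remains to cover $\Phi(Q)$ for a cell $Q$ of level $k$. If $n\varepsilon_k^4\ge1$, its diameter is at most $C\varepsilon_k$ by (12). If $n\varepsilon_k^4<1$, there are at most $M$ bad coordinates. Each takes values in $[-H,H]$, while the vector of the other coordinates varies by at most $\varepsilon_k$ in norm. Thus $\Phi(Q)$ is a union of at most $(C/\varepsilon_k)^M$ sets of diameter at most $2\varepsilon_k$. In either case,

$$
\mathcal N(\Phi(T),C\varepsilon_k)\le C\varepsilon_k^{-\beta A-M},\qquad k\ge k_0 .
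$$

So $\Phi(T)$ is $A'$-thin for all large $A'$. ∎

**Lemma 5** (uniform tightness). *If $\phi$ is admissible and satisfies (O), then for every $l\ge2$ the sequence $(\mathbf F^{(l)}(n))_n$ is uniformly tight in $C(\mathbb R^I;\mathbb R^\infty)$ and converges weakly to $\mathbf F^{(l)}$.*

*Proof.* Fix a ball $B$ and $\eta>0$. The ball is $A_0$-thin for some $A_0$. Apply Lemma 4 to layers $1,\dots,l-1$ in turn, each time conditionally on the earlier layers. We obtain $A$, independent of $n$, such that with probability at least $1-\eta$ the set $z^{(l-1)}(B,n)$ is $A$-thin and

$$
\|z^{(l-1)}(x,n)-z^{(l-1)}(y,n)\|\le A\big(\|x-y\|^{1/A}+n^{-1/A}\big),\qquad x,y\in B,\ \|x-y\|\le1.
$$

The weights of layer $l$ are independent of these features. By (9), for $\delta\le1$,

$$
\mathbb P\Big(\sup_{x,y\in B,\ \|x-y\|\le\delta}|f_i^{(l)}(x,n)-f_i^{(l)}(y,n)|>\varepsilon\Big)\le\eta+\frac{C_A}\varepsilon\big(\delta^{1/A}+n^{-1/A}\big)^{3/4}.
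$$

Let $n\to\infty$, then $\delta\to0$, then $\eta\to0$. By Propositions 1 and 2, each unit is uniformly tight. Uniform tightness of all coordinates implies uniform tightness in a countable product, and Proposition 1 identifies the limit. ∎

Lemma 5 is **Step B**, and we obtain the positive half of (2).

**Theorem 1** (functional limit). *Let $\phi$ be admissible. Suppose that for one layer $l$ the process $f^{(l)}$ is $\gamma$-Hölder on some ball, where either $l=2$ and $\gamma>1/2$, or $l\ge3$ and $\gamma\ge1/l$. Then $\mathbf F^{(l')}(n)\xrightarrow{d}\mathbf F^{(l')}$ on $C(\mathbb R^I;\mathbb R^\infty)$ for every $l'\ge2$.*

*Proof.* Condition (O) is trivial for constant $\phi$, and otherwise follows from Lemma 3. Apply Lemma 5. ∎

**Remark.** Lemma 5 can also be used directly. For example, (O) holds for $\phi(s)=\sin(e^{s^2})$. It also holds for every monotone admissible $\phi$, whatever its modulus of continuity. Indeed, if $\phi$ is nondecreasing, the integrand in (O) is at most $CR^D(\phi(s+h)-\phi(s-h))$, whose integral is at most $CR^{2D}h$.

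### 4.2 Divergence on every ball for the remaining exponents

Fix a sequence $r_n\ge1$ with $r_n=o(\sqrt n)$. Choose integers $1\le n_0<n_1<\cdots$ such that

$$
\sqrt n\,e^{-p^3}\ge p\,r_n\qquad\text{for all }p\ge1,\ n>n_{p-1}. \tag{13}
$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-\frac12,\frac12]$. For an integer $m\ge2$ set

$$
\theta_m(s)=\frac1{m^2}\sum_{k=m^3+1}^{m^3+m^2}\chi(2^ks).
$$

A *spike of order $m$* is a function $\pm\theta_m(\cdot-s_0)$. It is supported in its *base* $\{|s-s_0|\le2^{-m^3}\}$ and equals $\pm1$ on its *plateau* $\{|s-s_0|\le2^{-m^3-m^2-1}\}$.

We place spikes one after another, finitely many in each window $[p,p+1]$, for $p=1,2,\dots$. Their bases are pairwise disjoint, each order is at least the square of the previous one, and orders in window $p$ are at least $2p$. The bases in window $p$ then have total length at most $4\cdot2^{-8p^3}<e^{-p^3}$.

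Suppose that the windows before $p$ are complete. Let $L_p\ge1$ be a Lipschitz constant for the sum of their spikes, and put

$$
\rho_0=\frac{e^{-p^3}}{L_p\,n_p^2}.
$$

Window $p$ is filled in generations $j=1,\dots,n_p$. We omit $p$ from the notation.

1. Let $Y_j$ be the union of $\{p,p+1\}$ and the bases already placed in this window.
2. Choose $\tau_j\le\rho_{j-1}/n_p^2$, with $2/\tau_j$ an integer, so small that the closed $\tau_j$-neighborhood $X_j$ of $Y_j$ has measure at most $e^{-p^3}$.
3. Divide the window into closed intervals of length $\tau_j/2$. In the interior of each interval that misses $Y_j$, place one positive and one negative spike, of orders large enough to respect the rules above.
4. Choose $\rho_j\in(0,\rho_{j-1}]$ so that all the new plateaus have length at least $n_p\rho_j$.

Let $\zeta$ be the sum of all the spikes. It is smooth, bounded by $1$, zero near every integer, and not Lipschitz. By construction it has the following property.

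> **(P)** If $s\in[p,p+1]\setminus X_j$, then each of $[s-\tau_j,s]$ and $[s,s+\tau_j]$ contains a plateau on which $\zeta=1$ and a plateau on which $\zeta=-1$, both of length at least $n_p\rho_j$.

In the next two lemmas, $\phi=\phi_0+\alpha\zeta$, where $\phi_0$ is Lipschitz and $\alpha>0$. This activation is admissible and non-constant.

**Lemma 6** (continuity of the limits). *The process $f^{(2)}$ is locally $1/2$-Hölder. For $l\ge3$, the process $f^{(l)}$ is locally $\gamma$-Hölder for every $\gamma<1/l$.*

*Proof.* By (3), the conditional density of $U$ given $Z$ is at most $(2\pi\sigma_b^2)^{-1/2}$. Using (5),

$$
\mathbb E|\zeta(U+d_jZ)-\zeta(U)|^2\le C\,\mathbb E\,\mu(\zeta,d_j|Z|)^2\le C\mu(\zeta,d_j)^2.
$$

Hence, uniformly in $x,y$,

$$
d_{j+1}\le C\big(d_j+\mu(\zeta,d_j)\big). \tag{14}
$$

Let $m_1<m_2<\cdots$ be the orders of the spikes. Scaling and the triangle inequality give

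$$
\mu(\zeta,h)\le C\sum_i\frac1{m_i^2}\sum_{k=m_i^3+1}^{m_i^3+m_i^2}\min\{2^{-k/2},2^{k/2}h\}. \tag{15}
$$

The ranges of $k$ are disjoint, and $m_i^{-2}\le2k^{-2/3}$ on the $i$-th range. Splitting the sum at $2^k=1/h$ gives

$$
\mu(\zeta,h)\le Ch^{1/2}(\log\tfrac1h)^{-2/3},\qquad h\le\tfrac12.
$$

The claim for $l=2$ follows from (14) and Proposition 3 iv).

For $l\ge3$, put $w_i=2^{-m_i^3}$ and $\Lambda_i=w_i^{-(1+1/m_i)/2}$. Splitting (15) after the $i$-th spike gives $\mu(\zeta,h)\le C(\Lambda_ih+w_{i+1}^{1/2})$ for all $h>0$ and all $i$. Iterating (14), we obtain, with $h=\|x-y\|$,

$$
d_l(x,y)\le C\Lambda_i^{l-1}\big(h+w_{i+1}^{1/2}\big),
$$

where $C$ does not depend on $i$. For small $h$, choose $i$ such that $w_{i+1}^{l/2}<h\le w_i^{l/2}$. Then $m_i\to\infty$ as $h\to0$, and we may assume $m_i>l$. From $w_i\ge h^{2/l}$ we get

$$
\Lambda_i^{l-1}h\le h^{1-(l-1)(1+1/m_i)/l}\le h^{1/l-1/m_i}.
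$$

From $m_{i+1}\ge m_i^2$ we get $\Lambda_i\le w_i^{-1}\le w_{i+1}^{-1/m_i^3}$, and therefore

$$
\Lambda_i^{l-1}w_{i+1}^{1/2}\le\big(w_{i+1}^{l/2}\big)^{1/l-2/m_i^3}\le h^{1/l-1/m_i}.
$$

Thus $d_l(x,y)\le Ch^{1/l-o(1)}$ as $h\to0$, and Proposition 3 iv) applies for every $\gamma<1/l$. ∎

Lemma 6 is **Step C**. We turn to **Step D**.

**Lemma 7** (divergence of the maximum). *For every $l\ge2$, every unit $i$ and every ball $B$, $\ r_n^{-1}\max_{x\in B}f_i^{(l)}(x,n)\to+\infty$ in probability.*

*Proof.* **Reduction to a fixed path.** Take distinct $x_0,x_1\in B$ and set

$$
t(u)=z^{(l-2)}\big(x_0+u(x_1-x_0),n\big),\qquad 0\le u\le1.
$$

This is a continuous path in $\mathbb R^I$ or $\mathbb R^n$, independent of the parameters of layers $l-1$ and $l$. Given the path, the variables $f_1^{(l-1)}(x_0,n)$ and $f_1^{(l-1)}(x_1,n)-f_1^{(l-1)}(x_0,n)$ are centered Gaussians with variances

$$
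\sigma_b^2+\sigma_\omega^2\|t(0)\|^2\qquad\text{and}\qquad\sigma_\omega^2\|t(1)-t(0)\|^2 .
$$

By Proposition 1 and $d_{l-1}(x_0,x_1)>0$, each converges in law to a non-degenerate Gaussian. Hence $\|t(0)\|$ and $\|t(1)-t(0)\|^{-1}$ are bounded in probability.

It therefore suffices to fix $A$ and to prove the claim uniformly over deterministic continuous paths with $\|t(0)\|\le A$ and $\|t(1)-t(0)\|\ge1/A$. Along such a path the unit equals

$$
F(u)=b+\frac1{\sqrt n}\sum_{j=1}^nv_j\,\phi(P_j(u)),\qquad P_j(u)=\langle\omega_j,t(u)\rangle+b_j .
$$

Here $(\omega_j,b_j)$ are the parameters of layer $l-1$, and $v_j,b$ are those of the chosen unit. Let $\mathcal F_j$ be generated by the first $j$ triples $(\omega_k,b_k,v_k)$. Define $p$ by $n_{p-1}<n\le n_p$, and use the quantities $\rho_j,\tau_j,X_j$ of window $p$. For large $n$ we have $\rho_0<1/A$.

**Nested intervals.** Let $J_0$ be the interval from $0$ to the first time at which $\|t(u)-t(0)\|=\rho_0$. We construct $\mathcal F_j$-measurable intervals $J_j=[u_j,u_j']\subset J_{j-1}$ such that

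$$
\|t(u_j')-t(u_j)\|\ge\rho_j. \tag{16}
$$

Given $J_{j-1}$, put $S_j=P_j(u_{j-1})$ and

$$
E_j=\big\{\|\omega_j\|\le n,\ \ |P_j(u'_{j-1})-S_j|\ge\tau_j\big\}.
$$

Suppose that $E_j$ holds and $S_j\in[p,p+1]\setminus X_j$. By (P), between $S_j$ and $P_j(u_{j-1}')$ there is a plateau of length at least $n_p\rho_j$ on which $\zeta=\operatorname{sign}v_j$. Take the first such plateau in the order of construction. Let $u_j'$ be the first time in $J_{j-1}$ at which $P_j$ reaches the endpoint farther from $S_j$. Let $u_j$ be the last earlier time at which $P_j$ equals the nearer endpoint. Then $P_j(J_j)$ is the plateau, and (16) follows from $\|\omega_j\|\le n\le n_p$. In every other case set $J_j=J_{j-1}$, which also satisfies (16).

Given $\mathcal F_{j-1}$, the difference $P_j(u_{j-1}')-S_j$ is Gaussian with standard deviation at least $\sigma_\omega\rho_{j-1}\ge\sigma_\omega n^2\tau_j$. Also $\mathbb E\|\omega_j\|^4\le Cn^2$. Hence $\mathbb P(E_j^c)\le Cn^{-2}$, and $E=\bigcap_{j\le n}E_j$ has probability at least $1-C/n$.

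Let $u^*=u_n$, which belongs to every $J_j$. On $E$,

$$
|P_j(u^*)-P_j(0)|\le n\rho_0,\qquad |P_j(u^*)-S_j|\le2n\rho_0\le2e^{-p^3},\qquad j\le n. \tag{17}
$$

**The value at $u^*$.** Write $\phi=\phi_-+\alpha\zeta_+$, where $\zeta_+=\zeta\mathbf 1_{[p,\infty)}$. The function $\phi_-$ is $CL_p$-Lipschitz, and $|\phi_-(s)|\le C(1+|s|)$ uniformly in $p$. So the centered variable $n^{-1/2}\sum_jv_j\phi_-(P_j(0))$ has bounded variance. By (17), replacing $0$ with $u^*$ changes it, on $E$, by at most $Cn^{-3/2}\sum_j|v_j|$. Thus $b$ and $\phi_-$ contribute $O_{\mathbb P}(1)$ to $F(u^*)$.

For the remaining part, define

$$
\xi_j=\begin{cases}1,&S_j\in[p,p+1]\setminus X_j,\\ 0,&S_j<p-2e^{-p^3},\\ -1,&\text{otherwise.}\end{cases}
$$

On $E$ we have $v_j\zeta_+(P_j(u^*))\ge|v_j|\xi_j$. In the three cases this follows, respectively, from the choice of $J_j$, from (17), and from $|\zeta|\le1$.

Given $\mathcal F_{j-1}$, the variable $S_j$ is independent of $v_j$. It has the law of some $S\sim N(0,q)$ with $\sigma_b^2\le q\le\sigma_b^2+\sigma_\omega^2(A+1)^2$. The density of $S$ is bounded, $\mathbb P(S>p)\ge e^{-Cp^2}$, and $\mathbb P(S>p+1)\le e^{-p/q}\,\mathbb P(S>p)$. For large $p$, therefore,

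$$
\mathbb E\big[|v_j|\xi_j\mid\mathcal F_{j-1}\big]\ge\mathbb E|v_j|\,\Big(\mathbb P(S>p)-2\,\mathbb P(S>p+1)-Ce^{-p^3}\Big)\ge e^{-p^3}.
$$

The martingale differences $|v_j|\xi_j-\mathbb E[|v_j|\xi_j\mid\mathcal F_{j-1}]$ have variance at most $\sigma_\omega^2$, so their sum is $O_{\mathbb P}(\sqrt n)$. With (13), we conclude that

$$
F(u^*)\ge\alpha\sqrt n\,e^{-p^3}-O_{\mathbb P}(1)\ge\alpha p\,r_n-O_{\mathbb P}(1),
$$

uniformly over the paths considered. Since $p\to\infty$ and $r_n\ge1$, the claim follows. ∎

**Theorem 2** (failure of the functional limit). *Let $1\le r_n=o(\sqrt n)$. There is a smooth $\zeta:\mathbb R\to[-1,1]$ such that, for every Lipschitz $\phi_0$, every $\alpha>0$, every $I\ge1$ and all $\sigma_\omega,\sigma_b>0$, the activation $\phi=\phi_0+\alpha\zeta$ has the following properties.*

*i) The finite-dimensional distributions of $\mathbf F^{(l)}(n)$ converge to those of $\mathbf F^{(l)}$ at every layer.*

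*ii) The process $f^{(2)}$ is locally $1/2$-Hölder. For $l\ge3$, the process $f^{(l)}$ is locally $\gamma$-Hölder for all $\gamma<1/l$.*

*iii) For every $l\ge2$, every unit $i$ and every ball $B$, in probability,*

$$
r_n^{-1}\max_{x\in B}f_i^{(l)}(x,n)\to+\infty,\qquad r_n^{-1}\min_{x\in B}f_i^{(l)}(x,n)\to-\infty .
$$

*In particular, no subsequence of $(f_i^{(l)}(\cdot,n))_n$ is uniformly tight. Moreover, some bounded activation that extends to an entire function has properties i)–iii).*

*Proof.* Parts i) and ii) are Proposition 1 and Lemma 6. Part iii) follows from Lemma 7 and the symmetry of the parameters of layer $l$.

For the last statement we use the theorem of Carleman (1927): for continuous $u:\mathbb R\to\mathbb R$ and continuous $\epsilon:\mathbb R\to(0,\infty)$, there is an entire $g$ with $|g-u|<\epsilon$ on $\mathbb R$. Replacing $g(z)$ by $\frac12(g(z)+\overline{g(\bar z)})$, we may take $g$ real on $\mathbb R$. Apply this with $u=\zeta'$ and $\epsilon(s)=e^{-s^2}$, and let $\phi(s)=\int_0^sg$. Then $\phi$ is entire, and $\phi_0=\phi-\zeta$ is bounded and Lipschitz on $\mathbb R$. ∎

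**Theorem 3** (Hölder threshold). *Fix $I\ge1$, $\sigma_\omega,\sigma_b>0$, $l\ge2$ and $\gamma\in(0,1]$. The following are equivalent.*

*i) For every admissible $\phi$ such that $f^{(l)}$ is locally $\gamma$-Hölder, $f_1^{(l)}(\cdot,n)\xrightarrow{d}f^{(l)}$ on $C(\mathbb R^I;\mathbb R)$.*

*ii) Either $l=2$ and $\gamma>1/2$, or $l\ge3$ and $\gamma\ge1/l$.*

*Proof.* Theorem 1 shows that ii) implies i). If ii) fails, the activation of Theorem 2 contradicts i). ∎

## 5 Discussion

We showed that the functional limit of Bracale et al. (2021) does not hold under the hypothesis of their finite-dimensional limit, even for bounded analytic activations with Hölder continuous limits. We also found exactly which Hölder exponents restore it.

The endpoint behaves differently for one hidden layer and for several. At layer $2$, averaging a spike over many consecutive scales makes the limit $1/2$-Hölder without lowering the spike. From layer $3$ on, different scales act in different layers and their effects multiply. By (8), a $1/l$-Hölder limit then leaves too few active scales to build such spikes.

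The divergence in Theorem 2 is close to the largest possible. If $|\phi(s)|\le C(1+|s|)$, the features are bounded in probability uniformly on balls, because the weight matrices have operator norm $O_{\mathbb P}(\sqrt n)$. The maximum of a unit over a ball is then $O_{\mathbb P}(\sqrt n)$, so $r_n=\sqrt n$ is impossible in iii) for such activations.

Theorem 3 describes what the Hölder exponent of the limit can guarantee by itself. It does not say that every activation with a rougher limit fails to converge. The proofs use Gaussian parameters, a common width and a positive bias variance, and we make no claim outside this setting.

## SM A: derivatives of the kernel off the diagonal

We prove the bound used in Lemma 2. Recall that $B$ has diameter at most $\min\{h_0,1\}$. Let $V$ bound $\Sigma^{(j)}(x,x)$ for $x\in B$ and $j\le l$.

For a positive definite $2\times2$ matrix $M$, let $\pi_M$ be the $N(0,M)$ density and set

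$$
\Psi(M)=\int\phi(u_1)\phi(u_2)\pi_M(u)\,du .
$$

Suppose that $\operatorname{tr}M\le2V$, and let $\lambda$ be the least eigenvalue of $M$. Up to an additive constant,

$$
\log\pi_M(u)=-\tfrac12\log\det M-\tfrac12u^TM^{-1}u .
$$

Its derivatives of order $k=1,2$ in the entries of $M$ are bounded by $C\lambda^{-k}(1+u^TM^{-1}u)$. The first and second derivatives of $\pi_M(u)$ are therefore bounded by $C\lambda^{-2}(1+u^TM^{-1}u)^2\pi_M(u)$. By the polynomial envelope, we may differentiate under the integral. Hence $\Psi$ is smooth, and its first and second derivatives at $M$ are bounded by $C\lambda^{-2}$.

Let $M_j(x,y)$ be the covariance matrix of $(f^{(j)}(x),f^{(j)}(y))$. Its diagonal entries are smooth on $\mathbb R^I$, by induction: they are at least $\sigma_b^2$, and $q\mapsto\mathbb E\phi(\sqrt qZ)^2$ is smooth on $(0,\infty)$.

By (3), $\det M_j=\varsigma^2d_j^2\ge\sigma_b^2d_j^2$. By the first inequality of Lemma 1, $d_j\ge c\|x-y\|$ on $B\times B$. So the least eigenvalue of $M_j(x,y)$ is at least $c\|x-y\|^2$.

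Now $\Sigma^{(j+1)}=\sigma_b^2+\sigma_\omega^2\Psi(M_j)$. If the first and second derivatives of $\Sigma^{(j)}$ are bounded by $C\|x-y\|^{-p_j}$ for distinct $x,y\in B$, the chain rule gives the same bound for $\Sigma^{(j+1)}$ with $p_{j+1}=2p_j+4$. The induction starts from $p_1=0$. ∎

## SM B: two inequalities for the $L^2$ modulus

Both inequalities are classical. The second is a form of the embedding of the Besov space $B^{1/2}_{2,1}$ into the functions of finite $2$-variation (Peetre, 1976). We include proofs for completeness.

Let $g$ be continuous with compact support, and write $\Delta_tg=g(\cdot+t)-g$. For $0<h\le1$,

$$
\mu(g,h)^2\le\frac4h\int_{-h}^h\|\Delta_tg\|_2^2\,dt, \tag{B.1}
$$

$$
\int_{\mathbb R}\operatorname{osc}\big(g,[s-h,s+h]\big)^2ds\le144\,h\Big(\sum_{k\ge0}2^{k/2}\mu(g,2^{-k})\Big)^2. \tag{B.2}
$$

*Proof of (B.1).* For $u,t\in[0,h]$ we have $\|\Delta_ug\|_2^2\le2\|\Delta_tg\|_2^2+2\|\Delta_{u-t}g\|_2^2$. Average over $t$, and use $\|\Delta_{-u}g\|_2=\|\Delta_ug\|_2$. ∎

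*Proof of (B.2).* Let $\mathcal E_kg$ be obtained by averaging $g$ over each dyadic interval of length $2^{-k}$, and put $D_k=\mathcal E_{k+1}g-\mathcal E_kg$. Summing over these intervals $J$,

$$
\|D_k\|_2^2\le\|g-\mathcal E_kg\|_2^2=\sum_J\frac1{2|J|}\int_J\int_J|g(u)-g(v)|^2\,du\,dv\le\mu(g,2^{-k})^2.
$$

Choose $K\ge0$ with $2^{-K-1}<h\le2^{-K}$. By continuity, $g=\mathcal E_Kg+\sum_{k\ge K}D_k$ pointwise. Each $D_k$ is constant on dyadic intervals of length $2^{-k-1}$. Hence, for a dyadic interval $J$ of length $2^{-K}$,

$$
\operatorname{osc}(g,J)\le2\sum_{k\ge K}2^{(k+1)/2}\|D_k\|_{L^2(J)}.
$$

Minkowski's inequality gives

$$
\sum_J\operatorname{osc}(g,J)^2\le8\Big(\sum_{k\ge0}2^{k/2}\mu(g,2^{-k})\Big)^2.
$$

For $s\in J$, the interval $[s-h,s+h]$ lies in the union of $J$ and its two neighbors. By continuity, the oscillation of $g$ there is at most the sum of the three oscillations. The left side of (B.2) is thus at most $9\cdot2^{-K}\sum_J\operatorname{osc}(g,J)^2$, and $2^{-K}<2h$ completes the proof. ∎
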